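# Low Noise Can Make Causal Discovery Harder: Limits on the Number of Hinges over Multiple Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ samples per environment from a causal model with spline mechanisms and additive Gaussian noise, we ask how many hinges the mechanisms can have before the network and the interventions become unrecoverable. Mian, Kamp, and Vreeken (2023) allow $O(\log n)$ hinges and assume low noise. We bound the worst-case sample size for $H$ hinges of at most $T$ factors each, for a fixed number of variables and a fixed total variation distance from all models that miss a true edge.

For two variables the answer is $\Theta(H^{(T+1)/(T+2)})$. For three or more variables and $T\ge2$ it is linear in $H$ up to a logarithmic factor, and for additive mechanisms over four or more variables it is $\Theta(H)$. These lower bounds hold for faithful models with arbitrarily low noise. If mechanisms vary between environments, the linear bound survives any fixed polynomial number of environments, given enough variables. In contrast, normalized additive models whose noise is bounded below need only $O(\sqrt H)$ samples.

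## 1 Introduction

We study the recovery of a causal network from several datasets, where each effect is a spline function of its causes plus Gaussian noise. The splines may differ between environments, and unknown interventions may switch off edges. We want to know how complex the splines can be, relative to the sample size, if any method is to succeed.

Suppose, for example, that several laboratories measure the same system. Their instruments are precise, but each has its own irregular response curve. One would expect precision to help, and many laboratories to make up for small datasets. We show that both expectations can fail.

Mian, Kamp, and Vreeken (2023), henceforth MKV, address this setting with a Minimum Description Length (MDL) score and the ORION algorithm. Their guarantees assume $O(\log n)$ hinges per mechanism and, to orient all edges, vanishing noise. This leaves open how far the first assumption can be relaxed, and how it interacts with the second.

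Our starting point is that the causal direction can depend entirely on the noise. A random perturbation of a mechanism that is tiny, but larger than the noise, hides the noise until the sample overdetermines the perturbation. Fix the number of variables, the number $T$ of factors per hinge, and the separation from models that miss a true edge. Our contributions are as follows.

1. We show that two variables take $\Theta(H^{(T+1)/(T+2)})$ samples. For piecewise linear mechanisms, $n$ samples thus support $\Theta(n^{3/2})$ hinges.
2. We show that for $T\ge2$, locating a collider among three variables takes $\Omega(H)$ samples, while $O(H\log H)$ recover any network. The budget $O(\log n)$ can hence be raised to $o(n/\log n)$, but not beyond $O(n)$. For additive mechanisms over at least four variables we obtain the exact order $\Theta(H)$.
3. We show that with $m\ge8$ variables and environment-specific mechanisms, order $H^{\lfloor m/2\rfloor-3}$ environments still need $\Omega(H)$ samples each.

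All three lower bounds hold at arbitrarily low noise. For comparison, we prove that $O(\sqrt H)$ samples suffice for additive models with bounded fourth moments and noise bounded below.

## 2 Related Work

Non-linear additive noise models are identifiable under regularity conditions (Peters et al. 2014). Low noise was used for orientation by Blöbaum et al. (2018) and Marx and Vreeken (2019), and the logarithmic hinge budget comes from Mian, Marx, and Vreeken (2021). Bühlmann, Peters, and Ernest (2014) prove consistency for additive models with slowly growing bases. We reuse their expression of the score gap as a Kullback–Leibler divergence. Further guarantees cover equal variances (Gao, Ding, and Aragam 2020) and trees (Jakobsen et al. 2022). These analyses rely on estimating the regression functions, which our sublinear bounds avoid. Gao, Tai, and Aragam (2022) give minimax bounds for linear models as the number of variables grows. We know of no matching bounds in the complexity of the mechanisms at low noise.

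Technically, the closest work concerns variance estimation. For linear regression in dimension $p$, Kong and Valiant (2018) show that order $\sqrt p$ samples suffice for isotropic designs, that unknown covariance raises the exponent, and that order $p$ are needed without norm bounds. Our random step functions follow the prior of Shen et al. (2020). Contrasts that cancel a local trend go back at least to Gasser, Sroka, and Jennen-Steinmetz (1986); see Aronow and Lopatto (2026) and Dobriban et al. (2026) for rough random designs. These works fix which variable is the response. Our orientation bounds must match joint distributions across two graphs, and our estimator for pairs must remain valid in the wrong direction at every noise level.

## 3 Preliminaries

**Setup and Notation** A *model* $(P,G)$ consists of a directed acyclic graph (DAG) $G$ and the distribution $P$ of

$$X_j=f_j(\mathrm{pa}_j)+\alpha_jN_j,\qquad j=1,\dots,m, \tag{1}$$

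where the $f_j$ are measurable, $\alpha_j>0$, and the $N_j$ are independent standard Gaussians. We identify a graph with its set of directed edges. We write $\mathrm{TV}$ for total variation distance and $\varphi$ for the standard Gaussian density.

**Hinge Mechanisms** A *hinge* is a multiple of a product of at most $T$ factors $\max(0,\pm x_i-b)$. As in MKV, a parent may occur in several factors. MKV also allow a finite class of transformations inside the factors. Our lower bounds carry over to any such class that contains $\pm x$. A mechanism is *additive* if each of its hinges involves a single parent.

**Intervention Detection** Each of $d$ environments has its own model (1). Its graph is obtained from a global DAG by interventions that delete edges. If every edge is active somewhere, the local graphs determine the global graph and all deleted edges. An estimator that finds one local graph with probability $2/3$ finds all of them with probability $1-\delta$ by majority vote over $O(\log(d/\delta))$ batches. We therefore state upper bounds for a single environment.

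## 4 Causal Discovery with Many Hinges and Low Noise

In this section we define the model classes, construct the hard instances, and state our results.

**Problem Statement 1** *For a class $\mathcal C$ of models, determine the least sample size $n^*(\mathcal C)$ at which some estimator returns $G$ with probability at least $2/3$ for every $(P,G)\in\mathcal C$.*

### 4.1 Causal Model and Assumptions

**Separation** A uniform guarantee needs a margin. We call $(P,G)$ *$\varepsilon$-separated* if $\mathrm{TV}(P,Q)\ge\varepsilon$ for every model $(Q,G')$ with $G\not\subseteq G'$. The mechanisms of $Q$ are unrestricted.

Throughout, we fix $m$, $T$ and $0<\varepsilon\le10^{-4}$, and take $H$ sufficiently large. Positive constants $c,C$ may depend on $m,T,\varepsilon$.

**Model Classes** Let $\mathcal M_H$ consist of the $\varepsilon$-separated models in which each mechanism is a constant plus at most $H$ hinges. Let $\mathcal A_H$ be its additive subclass. For $0<\alpha\le1$, let $\mathcal A_{H,\alpha}\subseteq\mathcal A_H$ consist of the models with

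$$f_j=\sum_{i\in\mathrm{pa}_j}f_{ij}(X_i),\qquad \mathbb E f_{ij}(X_i)^4\le16,\qquad \alpha\le\alpha_j\le2 .$$

**Low Noise** A lower bound *holds at low noise* if, for every $\alpha_0>0$, it remains true under the following restrictions: $P$ is faithful to $G$, the roots are standard Gaussian, and every other variable has variance in $[1/2,m]$ and noise scale at most $\alpha_0$.

### 4.2 Masking the Noise

In the following models, the roots, the noise terms and the coefficients $\gamma$ are independent standard Gaussians. The coefficients are drawn once per environment, and unused variables are isolated roots. The mechanisms have jumps, which Lemma 6 converts to hinges.

**Masked Involutions** Split $[0,1]$ into $K$ *strips* of equal Gaussian mass, with endpoints $0=x_0<\dots<x_K=1$. Let $S$ be the identity outside $[0,1]$, and linear on each strip with $S(x_k)=x_{K-k}$. Then $S\circ S$ is the identity. Put $s=|S'|$, and let $\tau(x)\in[-1,1]$ be the affine coordinate of $x$ within its strip. Define

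$$Y=S(X)+\beta\,u(W,X)+\beta^2N. \tag{2}$$

The *mask* $u$ vanishes for $x\notin[0,1]$ and equals $\sqrt{s(x)}\,q_k(w,\tau(x))$ on strip $k$. The $q_k$ are independent copies of one of two random functions.

The *pair mask* is $q=\sum_{e=0}^T\gamma_e\tau^e$. Here $W$ is absent.

For the *collider mask*, split the range of $|W|$ into $L$ equiprobable *rows*, and $[-1,1]$ into $L$ *columns* of equal length. In row $a$ and column $b$, set

$$q(w,\tau)=\gamma_a|w|+\gamma_{b,0}+\gamma_{b,1}\tau+\gamma_{b,2}\tau^2 .$$

**Random Step Functions** Split the range of $|N|$ into $K$ equiprobable *cells*. Let $g_1,g_2,\dots$ be independent copies of the even function that equals $\gamma_k$ when $|x|$ lies in cell $k$. For intervention detection we compare

$$Z=g_1(X_1)+g_2(X_2)+\alpha g_3(X_3)+\alpha N\quad\text{with}\quad Z=g_1(X_1)+g_2(X_2)+\sqrt2\,\alpha N. \tag{3}$$

For many environments, put $A=\sum_{i=1}^k g_i(X_i)$ and $A'=\sum_{i=k+1}^{2k}g_i(X_i)$. We compare

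$$Y=A+\alpha N,\qquad Z=A'+\alpha\max(0,Y)+\alpha^2N' \tag{4}$$

with the model in which $(Y,A)$ and $(Z,A')$ exchange roles.

### 4.3 Limits and Guarantees

We begin with two variables. All proofs are in Appendix A.

**Theorem 1** *For $m=2$ and $T\ge1$,*

$$n^*(\mathcal M_H)=\Theta\big(H^{(T+1)/(T+2)}\big).$$

*The lower bound holds at low noise, for telling $X\to Y$ from $Y\to X$.*

Larger networks lose this sublinear rate.

**Theorem 2**

*(a) For $m\ge3$ and $T\ge2$, we have $cH\le n^*(\mathcal M_H)\le CH\log H$. The lower bound holds at low noise, for telling $W\to Y\leftarrow X$ from $W\to X\leftarrow Y$.*

*(b) For $m\ge4$ and $T\ge1$, we have $n^*(\mathcal A_H)=\Theta(H)$. The lower bound holds at low noise, for deciding whether one given edge has been deleted.*

Pooling polynomially many environments need not help, even without interventions.

**Theorem 3** *Let $m\ge8$, $n\le cH$ and $d\le cH^{\lfloor m/2\rfloor-3}$. Given $n$ samples from each of $d$ models in $\mathcal A_H$ with a common DAG, no estimator finds this DAG with probability $2/3$ for all choices of the models. This holds at low noise, for two DAGs that differ in the direction of one edge.*

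Finally, we isolate the role of the noise level.

**Theorem 4** *For $0<\alpha\le1$, we have $n^*(\mathcal A_{H,\alpha})\le C\alpha^{-C}\sqrt H$. If $m\ge4$, also*

$$n^*(\mathcal A_{H,\alpha})\ge c\min\{\alpha^{-2}\sqrt H,\;H\}.$$

For these networks, the sample size therefore rises from order $\sqrt H$ at constant noise to order $H$ once $\alpha\le H^{-1/4}$.

**Proof sketch** The map $S$ nearly preserves the Gaussian distribution, so both variables in (2) look like roots. Its slope varies, so the noise has constant variance only in the causal direction. This separates the two graphs. The mask is larger than the noise and has the same distribution in both directions. It hides the noise as long as its values at the sample points have non-singular covariance.

With one parent, this first fails when $T+2$ samples share a strip, which gives the exponent in Theorem 1. Our estimator for pairs attains it by taking divided differences over such clusters. With two parents, the covariance stays non-singular for linearly many samples. Further parents make failure polynomially unlikely, which gives Theorem 3.

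## 5 Discussion and Conclusion

For separated models on a fixed number of variables, the logarithmic hinge budget can be replaced by a polynomial one. We determined its exponent at low noise for pairs, for networks with interactions, and for additive networks over at least four variables. For normalized additive models, this exponent is smaller than at constant noise.

The lower bounds apply to every method, including exact minimization of the MDL score. The upper bounds use other estimators. We do not claim that the MDL score attains them, or that they can be attained efficiently on large graphs. Open questions include the logarithmic gap in Theorem 2(a), additive models over three variables, and the rate for non-additive mechanisms at constant noise.

## A Proofs

### A.1 Tools for the Lower Bounds

We use Le Cam's method. Take two priors on models, supported on two different graphs. Suppose each gives probability at least $0.95$ to the class, and the two marginal laws of the data are within distance $0.2$. The two average errors of any estimator then sum to at least $0.8$. As $0.8>2(1/3+0.05)$, no estimator succeeds with probability $2/3$ throughout the class.

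The next two lemmas place our examples in the required classes. Put $\varepsilon_0=10^{-4}$.

**Lemma 5** *Let each variable have at most one child in $G$. Then $(P,G)$ is $2\varepsilon_0$-separated if every edge $V\to V'$ satisfies (i), and also (ii) or (iii).*

*(i) Redrawing the noise of $V$ changes $f_{V'}$ by at least $\alpha_{V'}/\sqrt2$ with probability at least $1/8$.*

*(ii) $P$ is invariant under changing the sign of the coordinate $V$.*

*(iii) The law of $V$ given all other variables is on average within distance $\varepsilon_0$ of a Gaussian. For some $v$, the standard deviation of this Gaussian is at most $v$ with probability at least $1/100$, and at least $1.4v$ with probability at least $1/100$.*

*Proof:* For two laws of a pair $(U,V)$, the triangle inequality through $P_U\otimes Q_{V|U}$ gives

$$\mathbb E_P\,\mathrm{TV}(P_{V|U},Q_{V|U})\le2\,\mathrm{TV}(P,Q). \tag{5}$$

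Fix an edge $V\to V'$. Let $O$ be a set of non-descendants of $V$ that contains its parents and the other parents of $V'$. We claim that

$$V'\perp\!\!\!\perp V\mid O\ \text{ under }Q\quad\Longrightarrow\quad\mathrm{TV}(P,Q)\ge1/128. \tag{6}$$

Draw $V$ twice given $O$. By (5), the two conditional laws of $V'$ under $P$ have mean distance at most $4\,\mathrm{TV}(P,Q)$. Shifting a Gaussian by $1/\sqrt2$ standard deviations moves it by more than $1/4$. By (i), the mean distance is thus at least $1/32$, proving (6).

Now let $(Q,G')$ be a model with $G\not\subseteq G'$, and let $V$ be a sink of $G'$. If $V$ is also a sink of $G$ and has all its $G$-parents in $G'$, marginalize it out and repeat. This preserves $G\not\subseteq G'$ and does not increase the distance. It also preserves the hypotheses for the remaining edges, as the Markov blankets of their tails remain.

When we stop, there are three cases.

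- If $V$ is a sink of $G$ that lacks a parent in $G'$, apply (6) to the missing edge.
- Suppose $V$ has a child in $G$ and satisfies (ii). Let $Q^-$ be the reflection of $Q$ in $V$, and let $Q^0$ be $Q$ with the mechanism of $V$ set to zero. Comparing Gaussian shifts gives $\mathrm{TV}(Q,Q^0)\le\mathrm{TV}(Q,Q^-)\le2\,\mathrm{TV}(P,Q)$. Applying (6) to $Q^0$ yields $\mathrm{TV}(P,Q)\ge1/384$.
- Suppose $V$ has a child in $G$ and satisfies (iii). Its conditional standard deviation under $Q$ is constant, so it is off by a factor of at least $\sqrt{1.4}$ on one of the two events. Two such Gaussians are more than $0.07$ apart, as witnessed by the interval within one standard deviation of the narrower one's mean. By (5), $2\,\mathrm{TV}(P,Q)\ge0.0007-\varepsilon_0$. □

**Lemma 6** *Each model of Sec. 4.2 can be approximated arbitrarily well by a faithful model with the same graph and noise scales, and with $O(1)$ hinges per coefficient $\gamma$. The approximation is in total variation and in the first four moments of the variables and additive components. Additivity is preserved, and the collider mask needs only $T=2$.*

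*Proof:* Every jump occurs in a function of a root. Replace it by a linear ramp. As the ramps shrink, the model changes on an event of vanishing probability, and the moments converge by dominated convergence. A continuous piecewise polynomial of degree at most $T$ with $j$ knots is a constant plus $O(j+1)$ hinges. A row term of the collider mask becomes a product of two piecewise linear functions with $O(1)$ knots each. This gives the hinge count.

For faithfulness we use the standard analyticity argument (see Boeken, Forré, and Mooij 2024). Replace $f_j$ by $\theta_jf_j+\sum_{i\in\mathrm{pa}_j}\theta_{ij}x_i$. All mechanisms grow at most linearly. Hence, in a complex neighbourhood of any real $\theta$, the joint density is dominated by a Gaussian function of $x$. All marginal densities are therefore analytic in $\theta$ and continuous in $x$.

Every DAG has a faithful linear Gaussian model (Spirtes, Glymour, and Scheines 2000), and rescaling the variables gives it any prescribed noise scales. So each conditional independence not implied by $G$ fails for some $\theta$, and thus for almost all $\theta$. Draw $\theta$ uniformly from a small ball around its original value. □

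We choose the accuracy in Lemma 6 after all other parameters. It therefore suffices to show, for the models with jumps, that the data laws are within distance $0.1$, and that $2\varepsilon_0$-separation and the moment conditions hold with prior probability $0.99$, the latter with strict inequalities.

### A.2 Lower Bounds in Theorems 1 and 2(a)

Away from strip boundaries,

$$s(S(x))=1/s(x),\qquad \tau(S(x))=-\tau(x).$$

The density of $S(X)$ is $\tilde\varphi(x)=\varphi(S(x))s(x)$. On each strip, $\varphi$ and $\tilde\varphi$ have equal mass and vary by a factor $1+O(1/K)$. Hence $\tilde\varphi/\varphi=1+O(1/K)$. Their divergence is thus $O(K^{-2})$, and by Pinsker's inequality their $n$-fold products are within distance $O(\sqrt n/K)$.

Call a sample *inner* if its $X$ lies in $[0,1]$. Let $\Omega$ be the set of values of the roots for which the mask at the inner samples has non-singular covariance.

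**Lemma 7** *Let $F$ be the law of $n$ samples from (2), averaged over the mask. Let $F'$ be its image under exchanging $X$ and $Y$. Then*

$$\limsup_{\beta\to0}\mathrm{TV}(F,F')\le\Pr(\Omega^c)+O(\sqrt n/K).$$

*Proof:* Change coordinates from $(w,x,y)$ to $(w,x,e)$ by $y=S(x)+\Delta e$. Here $\Delta$ is diagonal, with entry $\beta$ for inner samples and $\beta^2$ for the others. Let $J$ be the diagonal indicator of the non-inner samples, $\Sigma(x)$ the covariance of $(u(w_t,x_t))_{t\le n}$, and $\mathcal N(\cdot\,;\Sigma)$ the centred Gaussian density. We omit the common factor $\prod_t\varphi(w_t)$.

For almost every point with $(w,x)\in\Omega$, the density of $F$ converges as $\beta\to0$ to

$$\prod_t\varphi(x_t)\;\mathcal N(e;\Sigma(x)+J).$$

For small $\beta$, $y_t$ lies in the same linear piece of $S$ as $S(x_t)$. Thus $x-S(y)=\Delta\Gamma e$, where $\Gamma$ is diagonal with entries $1/s(x_t)$ for inner samples and $-1$ otherwise. So the density of $F'$ converges to

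$$\prod_t\varphi(S(x_t))\;\mathcal N\big(\Gamma e;\Sigma(S(x))+J\big).$$

The law of $q$ is invariant under $\tau\mapsto-\tau$. Together with the factor $\sqrt s$ in the mask, this gives $\Sigma(S(x))+J=\Gamma(\Sigma(x)+J)\Gamma$. The second limit therefore equals

$$\prod_t\tilde\varphi(x_t)\;\mathcal N(e;\Sigma(x)+J).$$

Apply Fatou's lemma to the minimum of the two densities and integrate out $e$. This gives $\liminf(1-\mathrm{TV}(F,F'))\ge\Pr(\Omega)-O(\sqrt n/K)$. □

**Pair Mask** Polynomials of degree $T$ interpolate any $T+1$ distinct points. So $\Omega$ holds almost surely unless some strip contains $T+2$ samples, and

$$\Pr(\Omega^c)\le n^{T+2}/K^{T+1}.$$

Take $K$ to be a small multiple of $H$ and $n\le cK^{(T+1)/(T+2)}$. The bound of Lemma 7 is then below $0.1$.

**Collider Mask** Take $K=L^2$, with $L^3$ a small multiple of $H$, and let $n\le KL/100$. The mask at an inner sample $t$ involves four coefficients, with multipliers $|w_t|,1,\tau_t,\tau_t^2$.

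Suppose the inner samples can be matched to distinct coefficients. The corresponding minor of the multiplier matrix is a polynomial in the $|w_t|$ and $\tau_t$. The monomial of the matching occurs in it only once, because that monomial identifies the coefficient taken by each sample. The minor is thus non-zero almost surely, and $\Omega$ holds.

Otherwise, Hall's theorem gives $a\ge1$ rows and $b\ge1$ columns of one strip whose intersection contains $\nu=a+3b+1$ samples. A given row and column of a given strip have probability at most $1/(KL^2)$, since $e^{1/2}\Pr(0\le X\le1)<1$. For fixed $a,b$, the event has probability at most

$$K\binom n\nu\binom La\binom Lb\Big(\frac{ab}{KL^2}\Big)^{\nu}\le K\Big(\frac{e^2}{100}\Big)^{\nu}\Big(\frac\nu L\Big)^{\nu-a-b}\le\frac{K\nu^3}{L^3}\Big(\frac{5e^2}{100}\Big)^{\nu}.$$

We used $\binom pj\le(ep/j)^j$, then $3\le\nu-a-b\le\nu$ and $\nu\le5L$. Each $\nu$ arises from at most $\nu$ pairs $(a,b)$. Summing gives $\Pr(\Omega^c)=O(1/L)$. Also $\sqrt n/K\le L^{-1/2}$, so the bound of Lemma 7 tends to zero.

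**Separation** Fix the coefficients, almost surely all non-zero, and let $\beta\to0$. The probability in Lemma 5(i) tends to $1$ for $X\to Y$, and to $\Pr(0\le X\le1)>1/3$ for $W\to Y$. The variable $W$ satisfies (ii).

To check (iii) for $X$, fix $(w,y)$ away from all boundaries. Near $S(y)$, the mechanism has absolute slope tending uniformly to $1/s(y)$, and it equals $y$ at a unique point $x_\beta\to S(y)$. Elsewhere it stays bounded away from $y$. Substitute $x=x_\beta+\beta^2z$. By dominated convergence, the density of $(z,Y)$ given $w$ converges in $L^1(dz)$ to $\varphi(S(y))\varphi(z/s(y))$.

Hence the distance of the law of $X$ given $(w,y)$ from a Gaussian with standard deviation $\beta^2s(y)$ tends to zero. The density of $(W,Y)$ tends to $\varphi(w)\tilde\varphi(y)$, so this also holds on average. For $y<0$ we have $s(y)=1$. For $0<y<1/20$, the bound $s\le e^{1/2}$ gives $S(y)>0.9$, so for large $K$

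$$s(y)=(1+O(1/K))\,\varphi(y)/\varphi(S(y))>1.4 .$$

Both events have limiting probability above $1/100$, which proves (iii).

Finally, $\mathrm{Var}(Y)\to1+O(1/K)$. All conditions thus hold with prior probability tending to one as $\beta\to0$. □

### A.3 Lower Bounds in Theorems 2(b) and 4

Call a step function *typical* if at least a quarter of its heights exceed $1/2$, at least a quarter are below $-1/2$, and $\mathrm{Var}\,g(N)\in[0.9,1.1]$. This fails with probability at most $e^{-cK}$. Redrawing the argument of a typical function changes it by at least $1$ with probability at least $1/8$.

With typical functions, all edges in (3) therefore satisfy Lemma 5(i) and (ii). Also, $\mathbb Eg_i(N)^4\to3$ in prior probability. It remains to compare the data laws. Take $K$ to be a small multiple of $H$, and $n\le K/100$.

**The Sample Graph** View each sample as an edge joining its $X_1$-cell to its $X_2$-cell. The resulting bipartite multigraph has a cycle with probability at most $\sum_{j\ge1}(n/K)^{2j}<0.001$.

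Let $\kappa_t$ be the number of edges in the component of sample $t$. If $\kappa_t\ge j\ge2$, some $j$ samples including $t$ are joined by a tree of shared cells, each shared in $X_1$ or in $X_2$. Cayley's formula gives

$$\Pr(\kappa_t\ge j)\le\binom{n-1}{j-1}j^{j-2}\Big(\frac2K\Big)^{j-1}\le\Big(\frac{2en}K\Big)^{j-1}.$$

Hence $\mathbb E\kappa_t^2\le2$.

Let $B$ be the edge–vertex incidence matrix, and suppose the graph is a forest. Take edge weights $z$ on a component with $\kappa$ edges. Each $z_t$ is a signed sum of at most $\kappa$ entries of $B^\top z$, namely those on one side of edge $t$. So $\|z\|^2\le\kappa^2\|B^\top z\|^2$, that is,

$$BB^\top\succeq\mathrm{diag}(\kappa_t^{-2}). \tag{7}$$

**Comparing the Laws** Given the roots, the vector of $Z$-values is a centred Gaussian. Without the edge $X_3\to Z$, its covariance is $\Sigma_0=BB^\top+2\alpha^2I$. With the edge, it is $\Sigma_0+\alpha^2E$, where $E_{tt'}$ indicates that $t\ne t'$ share an $X_3$-cell.

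Put $\rho=\alpha^2\|\Sigma_0^{-1/2}E\Sigma_0^{-1/2}\|_F$. For $\rho\le1/2$, the divergence of the two Gaussians is at most $\rho^2/2$. By Pinsker's inequality, their distance is at most $2\rho$ in all cases. By (7),

$$\rho^2\le\alpha^4\sum_{t,t'}E_{tt'}\kappa_t^2\kappa_{t'}^2 .$$

Averaging over $X_3$ and using Jensen's inequality bounds the mean of $\rho$ by $\alpha^2K^{-1/2}\sum_t\kappa_t^2$. The data laws are therefore within distance $0.001+4\alpha^2n/\sqrt K$.

This proves the lower bound of Theorem 4. Taking $\alpha$ arbitrarily small proves that of Theorem 2(b). □

### A.4 Proof of Theorem 3

Use (4) with $k=\lfloor m/2\rfloor-1\ge3$, drawing new step functions in each environment. Again take $K$ to be a small multiple of $H$, and $n\le K/100$.

**Comparing the Laws** In one environment, let $B$ and $B'$ be the incidence matrices between the samples and the cells used in $A$ and $A'$. Suppose both have full row rank. Given the roots, the density of the $Y$- and $Z$-values converges as $\alpha\to0$ to

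$$\mathcal N(y;BB^\top)\,\mathcal N(z;B'B'^\top)$$

under either orientation. By Scheffé's lemma, the two conditional laws have vanishing distance.

If the rows of $B$ are dependent, there are $\nu\ge2$ samples among which none is alone in any of its cells. For each of the $k$ roots, they occupy at most $j=\lfloor\nu/2\rfloor$ cells. For one root this has probability at most $\binom Kj(j/K)^\nu\le(e\nu/2K)^{\nu/2}$. Dependence thus has probability at most

$$\sum_{\nu=2}^n\Big(\frac{en}\nu\Big)^\nu\Big(\frac{e\nu}{2K}\Big)^{k\nu/2}\le\sum_{\nu=2}^n2^{-\nu}\Big(\frac{e\nu}{2K}\Big)^{k-2}=O(K^{2-k}).$$

The same holds for $B'$. Over $d\le cK^{k-2}$ environments, the data laws are hence within distance $0.1$ for small $\alpha$.

**Separation** The prior mean of $P(A>0)$ is $1/2$, and each of the $kK$ heights changes it by at most $1/K$. By the bounded differences inequality, it lies in $[1/3,2/3]$ except with probability $e^{-cK}$. So with prior probability tending to one, every environment has this property and typical functions. The edges out of the roots then satisfy Lemma 5(i) and (ii).

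The variable $A$ takes finitely many values, almost surely non-zero. As $\alpha\to0$, replacing $\max(0,Y)$ by $Y\mathbf 1\{A>0\}$ changes the model by vanishing distance. After this replacement, $Y$ given all other variables is Gaussian, with standard deviation $\alpha/\sqrt2$ if $A>0$ and $\alpha$ otherwise. With (5), this gives (iii) for $Y\to Z$. The probability in (i) tends to

$$P(A>0)\Pr(|N|\ge1/2)>1/8 .$$

For small $\alpha$, the variances of $Y$ and $Z$ lie strictly between $1/2$ and $m$. As there are finitely many environments, a small enough $\alpha$ gives all conditions simultaneously with prior probability $0.99$. □

### A.5 Upper Bound in Theorem 1

We estimate the product of the two noise scales under each graph. Residuals in the wrong direction can have heavy tails, so we truncate them. Put $r=T+2$, let $\eta$ be small in terms of $\varepsilon$, and set

$$D=1/\eta,\qquad \mathcal V(\xi)=\inf_a\mathbb E\min\{(\xi-a)^2,D\}.$$

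**Lemma 8** *For every $c_0>0$ there is a $B$ with the following property. If $\xi_1,\dots,\xi_r$ are independent, $c$ is a unit vector with all $|c_i|\ge c_0$, and $R=\sum_ic_i\xi_i$, then*

$$\sum_ic_i^2\,\mathcal V(\xi_i)\le\mathbb E\min\{R^2,B\}+\eta .$$

*Proof:* Take $\Lambda$ large and $B=(2r+1)^2\Lambda^2$. Write $\rho=\mathbb E\min\{R^2,B\}$. We may assume $\rho<D$. Let $E_i$ be the event that $\xi_i$ is within $\Lambda$ of its median. With an independent copy $\xi_i'$, symmetrization gives

$$\Pr(E_i^c)\le2\Pr(|\xi_i-\xi_i'|>\Lambda)\le4\Pr(|R|>c_0\Lambda/2)\le\frac{16D}{c_0^2\Lambda^2}=:\zeta .$$

On $\bigcap_iE_i$, the variable $R$ lies in an interval of length $2r\Lambda$. So either $R^2\le B$ throughout this event, or $|R|\ge\Lambda$ throughout it. As $\mathrm{Var}(\xi_i\mid E_i)\le\Lambda^2$, both cases give

$$\rho\ge(1-r\zeta)\sum_ic_i^2\,\mathrm{Var}(\xi_i\mid E_i).$$

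Also $\mathcal V(\xi_i)\le\mathrm{Var}(\xi_i\mid E_i)+D\zeta$. Taking $\Lambda$ large proves the claim. □

Say that scales $(\sigma_1,\sigma_2)$ *fit* a graph $G'$ if there are mechanisms $g_j$ for $G'$ such that the residuals $U_j=(X_j-g_j)/\sigma_j$ satisfy

$$\mathbb E_P\min\{U_j^2,D\}\le1+O(\eta),\qquad j=1,2.$$

The constants in the $O(\eta)$ and $O(\sqrt\eta)$ terms are absolute.

**Lemma 9** *Let $(P,G)$ be $\varepsilon$-separated. If $(\sigma_1,\sigma_2)$ fit $G'$, then $\sigma_1\sigma_2\ge(1-O(\sqrt\eta))\alpha_1\alpha_2$. If $G\not\subseteq G'$, the right side can be multiplied by $1+\varepsilon^2$.*

*Proof:* Let $Q$ be the model with mechanisms $g_j$ and scales $\sigma_j$. The event $E=\{U_1^2<D,\,U_2^2<D\}$ has probability $1-O(\eta)$. By $e^x\ge1+x$ and Cauchy–Schwarz,

$$\int\sqrt{pq}\;\ge\sqrt{\frac{\alpha_1\alpha_2}{\sigma_1\sigma_2}}\;\mathbb E_P\Big[\mathbf 1_E\Big(1+\frac{N_1^2+N_2^2-U_1^2-U_2^2}4\Big)\Big]\ge(1-O(\sqrt\eta))\sqrt{\frac{\alpha_1\alpha_2}{\sigma_1\sigma_2}} .$$

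Now use $(\int\sqrt{pq})^2\le1-\mathrm{TV}(P,Q)^2$. □

We describe the estimator for the candidate $X\to Y$, and run it in both directions. Each step uses fresh samples. We choose constants in the following order: $\theta$ small, $L$ large, $M/H$ large, and $\lambda$ large.

**Testing the Cause** Let $\mu,\sigma_X$ be the sample mean and standard deviation of $X$ from a large constant number of samples. Split the line into $M$ intervals of equal mass under the Gaussian with these parameters. Let $p_k$ be their true masses, and put

$$\chi=M\|p\|_2^2-1=\frac1M\sum_k(Mp_k-1)^2 .$$

Call interval $k$ *good* if $|Mp_k-1|\le\theta$, and *central* if $\theta M<k\le(1-\theta)M$. If $X$ is a root, then with probability $0.99$ we have $\chi\le\theta^3/4$, all central intervals are good, and $\sigma_X\le(1+\eta)\alpha_X$.

Following Goldreich and Ron (2000), count the pairs among $n_0$ samples that share an interval. Their fraction has mean $\|p\|_2^2$ and variance $O(\|p\|_2^3/n_0+\|p\|_2^2/n_0^2)$. Since $\|p\|_2^2\ge1/M$, we can tell $\chi\le\theta^3/4$ from $\chi>\theta^3$ with error $0.01$ using $O(\sqrt M)$ samples. If the test rejects, discard the graphs in which $X$ is a root.

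Otherwise we may assume $\chi\le\theta^3$. Then all but $\theta M$ intervals are good, and $\sum_k|p_k-1/M|\le\theta$. The distribution function of $(X-\mu)/\sigma_X$ is within $\theta+1/M$ of the Gaussian one. Hence

$$\mathbb E\min\{(X-\mu)^2/\sigma_X^2,D\}\le1+\eta . \tag{8}$$

**Estimating the Noise** For $x_1<\dots<x_r$, let $c$ be the unit vector with $c_i\propto1/\prod_{j\ne i}(x_i-x_j)$. It annihilates polynomials of degree at most $T$, and is continuous and invariant under translation and scaling of the points. Let $b$ be its value at equally spaced points, and take $B$ from Lemma 8 with $c_0=\min_i|b_i|/2$.

A *window* is a tuple of central intervals $k,k+L,\dots,k+(r-1)L$. The widths of nearby central intervals have ratio tending uniformly to one as $M\to\infty$. For large $L$ and $M$, any choice of one point from each interval of a window thus has $c_i^2\ge(1-\eta)b_i^2$.

Draw a Poisson number of samples with mean $n=\lambda^{1/r}M^{1-1/r}$. For each window $w$ whose intervals are all occupied, take the first sample in each interval and form $R_w=\sum_ic_iY_i$. Summing over these windows, define

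$$\Psi(t)=\frac1\lambda\sum_w\min\{R_w^2/t^2,B\},\qquad \hat t=\inf\{t>0:\Psi(t)\le1+2\eta\}.$$

A good interval is occupied with probability between $(1-2\theta)n/M$ and $(1+2\theta)n/M$. Different intervals are independent, and each window shares an interval with fewer than $2r$ windows. Therefore

$$\mathrm{Var}\,\Psi(t)\le2rB\;\mathbb E\Psi(t)/\lambda . \tag{9}$$

**The Causal Direction** Suppose $G$ is $X\to Y$. The mechanism has at most $TH$ knots, so at most $rLTH$ windows span a knot. In every other window, $R_w$ is a centred Gaussian with variance $\alpha_Y^2$. Since $\lambda=M(n/M)^r$,

$$\mathbb E\Psi(\alpha_Y)\le(1+2\theta)^r(1+BrLTH/M)\le1+\eta .$$

By (9), $\hat t\le\alpha_Y$ with probability $0.99$.

**Either Direction** Now let $G$ be arbitrary. Let $v_t(x)\in[0,D]$ be the value of $\mathcal V(Y/t)$ given $X=x$, and let $\bar v_k$ be its conditional mean on interval $k$. By Lemma 8, an occupied window with intervals $k_1,\dots,k_r$ has

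$$\mathbb E\min\{R_w^2/t^2,B\}\ge(1-\eta)\sum_ib_i^2\bar v_{k_i}-\eta .$$

For each $i$, all but $O(r\theta M)$ intervals occur in position $i$ of a window of good intervals. Moreover, $\mathbb Ev_t(X)\le M^{-1}\sum_k\bar v_k+D\theta$. Summing over these windows, with $\theta$ small, gives

$$\mathbb Ev_t(X)\le(1+O(\eta))\,\mathbb E\Psi(t)+O(\eta). \tag{10}$$

The function $\mathbb E\Psi(t)$ is continuous, non-increasing, and tends to zero as $t\to\infty$. Let $t_0=\inf\{t:\mathbb E\Psi(t)\le1+3\eta\}$. Since $Y$ has a density given $X$, we have $v_t\to D$ as $t\to0$, so $t_0>0$ by (10). For each $t<t_0$, (9) gives $\Pr(\hat t<t)\le0.01$. Hence $\hat t\ge t_0$ with probability $0.99$.

On this event, choose for each $x$ the first rational centre that attains $v_{\hat t}(x)$ within $\eta$. This defines a measurable mechanism. By (8) and (10), $(\sigma_X,\hat t)$ fit $X\to Y$.

**Selecting the Graph** Score $X\to Y$ by $(1+\varepsilon^2/2)\sigma_X\hat t$, and its reverse likewise. Score the empty graph by $\sigma_X\sigma_Y$. If that graph is not discarded, these scales fit it by (8). Return the remaining graph with the lowest score.

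With probability above $2/3$, all the events above hold and the Poisson sample sizes are at most $2n$. The true graph then remains, and its product of scales is at most $(1+\eta)^2\alpha_X\alpha_Y$. By Lemma 9, it beats every graph that does not contain it, for small $\eta$. The factor $1+\varepsilon^2/2$ makes it beat its proper supergraphs. We used $O(\sqrt M+M^{1-1/r})=O(H^{(T+1)/(T+2)})$ samples. □

### A.6 Upper Bounds in Theorem 2

We use the minimum distance estimator of Yatracos (1985). Let $\mathcal Y$ consist of the sets $\{p>p'\}$, where $p,p'$ are densities in the class. Let $v$ be its VC dimension. The empirical measure satisfies

$$\mathbb E\sup_{E\in\mathcal Y}|P_n(E)-P(E)|\le C\sqrt{v/n}$$

(Devroye and Lugosi 2001). Choose $(\hat P,\hat G)$ in the class to minimize $\sup_{\mathcal Y}|P_n-\hat P|$ within $\varepsilon/4$. As $\{\hat p>p\}\in\mathcal Y$,

$$\mathrm{TV}(\hat P,P)\le2\sup_{\mathcal Y}|P_n-P|+\varepsilon/4 .$$

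For $n\ge Cv$, this is below $\varepsilon$ with probability $2/3$. Both models are $\varepsilon$-separated, so $G\subseteq\hat G\subseteq G$.

It remains to bound $v$. We use Warren's bound: $\ell$ polynomials of degree at most $e$ in $k\le\ell$ variables have at most $(22e\ell/k)^k$ sign patterns, where $e$ denotes the degree (Goldberg and Jerrum 1995).

Fix $\ell\ge CH$ points. For a pair of models, there are at most $(C\ell)^{CH}$ ways to specify the variable and sign of each hinge factor, and the points at which it is positive. Given these, $\ln p-\ln p'$ at each point is a polynomial of bounded degree in $\Theta(H)$ parameters, treating $\alpha_j^{-2}$ and $\ln\alpha_j$ as separate ones. Shattering thus requires $2^\ell\le(C\ell)^{CH}$, so $v=O(H\log H)$.

In the additive class, each component is a piecewise polynomial with at most $TH$ knots. There are at most $\binom{\ell+TH}{TH}$ ways to assign the points to its pieces. Using the coefficients of the pieces as parameters gives $2^\ell\le(C\ell/H)^{CH}$, so $v=O(H)$. □

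### A.7 Upper Bound in Theorem 4

Put $\gamma=\varepsilon^2/m^2$ and $\eta=\alpha^2\gamma/(8m)$. Here "poly" denotes a quantity at most $C\alpha^{-C}$. We construct estimates that, with probability $2/3$, satisfy

$$\tilde v(j,J)\ge\mathbb E\,\mathrm{Var}(X_j\mid X_J)\ \text{ for all }j\notin J,\qquad \tilde v(j,\mathrm{pa}_j)\le\alpha_j^2+4\eta . \tag{11}$$

These suffice. Score a DAG $G'$ by $\sum_j\ln\tilde v(j,\mathrm{pa}'_j)+\gamma|G'|$. Let $Q$ be the model on $G'$ with the conditional means and mean conditional variances of $P$. Then

$$\sum_j\ln\mathbb E\,\mathrm{Var}(X_j\mid\mathrm{pa}'_j)-\sum_j\ln\alpha_j^2=2\,\mathrm{KL}(P\|Q)\ge4\,\mathrm{TV}(P,Q)^2 .$$

Relative to $\sum_j\ln\alpha_j^2$, the true graph scores at most $\gamma(|G|+1/2)\le\varepsilon^2$. Its proper supergraphs score at least $\gamma(|G|+1)$, and all other graphs at least $4\varepsilon^2$.

**Two Resolutions** We have $\|X_j\|_4\le3m$. The density $p_j$ of $X_j$ is a mixture of Gaussians of scale $\alpha_j$, so it is bounded by $\alpha^{-1}$ and is $\alpha^{-2}$-Lipschitz. The same holds for its density given any earlier variable in a causal order.

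Clip each $f_{ij}$ to $[-R,R]$ and set it to zero for $|x|>R$. By the fourth-moment bounds, some $1\le R\le\text{poly}$ makes the $L^2(P)$ error at most $\sqrt\eta/(2m)$. Put $\lambda=\eta/(8mR^3)$. Split $[-R,R]$ into poly many *coarse* intervals of width $\delta\le\lambda\alpha^3/(2Rm)$, and split these into *fine* intervals of width $\delta'$.

The clipped function has total variation at most $4RT^2H$ on $[-R,R]$. Averaging it over fine intervals thus has squared $L^2(P)$ error at most $8R^2T^2H\delta'/\alpha$. This is at most $\eta/(4m^2)$ for some $1/\delta'\le H\cdot\text{poly}$.

Let $\mathcal W$ be the space of fine step functions that integrate to zero on each coarse interval. Write the averaged function as $\ell_i^*+h_i^*$, where $\ell_i^*$ is a coarse step function and $h_i^*\in\mathcal W$. Then

$$|\ell_i^*|\le R,\qquad\int(h_i^*)^2\le2R^3,\qquad \mathbb E\Big(X_j-\sum_{i\in\mathrm{pa}_j}(\ell_i^*+h_i^*)(X_i)\Big)^2\le\alpha_j^2+\eta . \tag{12}$$

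**Near-Orthogonality** Let $h_i,h_k\in\mathcal W$, with $i$ before $k$ in a causal order. The Lipschitz bound gives $|\mathbb E[h_k(X_k)\mid X_i]|\le\delta\alpha^{-2}\int|h_k|$. Hence, with Lebesgue norms,

$$|\mathbb E\,h_i(X_i)h_k(X_k)|\le2R\delta\alpha^{-3}\|h_i\|_2\|h_k\|_2\le(\lambda/m)\|h_i\|_2\|h_k\|_2 .$$

Histograms from poly many samples give, with probability $0.9$, coarse step functions $w_i$ with $p_i+\lambda\le w_i\le p_i+3\lambda$ on $[-R,R]$. Consequently

$$0\le\pi(h):=\sum_i\int h_i^2w_i-\mathbb E\Big(\sum_ih_i(X_i)\Big)^2\le4\lambda\sum_i\|h_i\|_2^2 .$$

For coarse step functions $|\ell_i|\le R$, put $U=X_j-\sum_{i\in J}\ell_i(X_i)$, and define

$$v(j,J)=\min_{\ell,\;h_i\in\mathcal W}\Big\{\mathbb E\Big(U-\sum_{i\in J}h_i(X_i)\Big)^2+\pi(h)\Big\}.$$

Since $\pi\ge0$, we have $v(j,J)\ge\mathbb E\,\mathrm{Var}(X_j\mid X_J)$. By (12), $v(j,\mathrm{pa}_j)\le\alpha_j^2+2\eta$. To obtain (11), it remains to estimate $v$ within $\eta$ and add $\eta$.

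**Estimation** We use U-statistics, as is standard for quadratic functionals (Laurent 1996). The reproducing kernel of $\mathcal W$ for the inner product $\int hh'w_i$ is

$$k_i(x,x')=\frac1{w_i(x)}\Big(\frac{\mathbf 1\{\text{same fine interval}\}}{\delta'}-\frac{\mathbf 1\{\text{same coarse interval}\}}{\delta}\Big).$$

With $X'$ an independent copy of $X$, minimizing over $h$ gives

$$v(j,J)=\min_\ell\Big\{\mathbb EU^2-\sum_{i\in J}\mathbb E\big[U(X)U(X')k_i(X_i,X_i')\big]\Big\}.$$

Each $U$ combines poly many features, namely coordinates and indicators of coarse intervals, with coefficients at most $R$. It thus suffices to estimate $\mathbb E[F\tilde F]$ and $\mathbb E[F(X)\tilde F(X')k_i(X_i,X_i')]$ within $1/\text{poly}$ for all features $F,\tilde F$. On $n$ fresh samples, use sample means for the former and averages over ordered pairs of distinct samples for the latter.

All features have bounded fourth moments. The kernel is symmetric, and

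$$\sup_x\mathbb E|k_i(x,X_i')|\le\frac2{\alpha\lambda},\qquad\sup_x\mathbb E\,k_i(x,X_i')^2\le\frac1{\alpha\lambda^2\delta'} .$$

By Jensen's inequality, the first bound also bounds the norm of the kernel operator on $L^4(P)$. So the one-sample projections of each U-statistic have second moment at most poly. The second bound and $2F^2\tilde F^2\le F^4+\tilde F^4$ show that each summand has second moment at most $H\cdot\text{poly}$.

Each estimate therefore has variance at most $\text{poly}\cdot(1/n+H/n^2)$. Chebyshev's inequality and a union bound give (11) for $n\ge\text{poly}\cdot\sqrt H$. □
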